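# Exact convex lifting of high numerical aperture phase retrieval for smooth zero-free pupils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the pupil function by a coherence operator turns high numerical aperture (NA) phase retrieval into a convex feasibility problem. We prove that this lifting is exact for smooth pupils with no zero on the closed circular aperture. For unpolarized or linearly polarized light, the through-focus intensity determines such a pupil among all partially coherent fields of the same polarization. If the amplitude is radial and nonincreasing, it determines a uniformly polarized pupil among *all* partially coherent, partially polarized electromagnetic fields in the aperture, for every NA below one. The only exception is the degree of circular polarization, which is lost exactly when the aberration is rotationally symmetric up to a tilt. Finite noisy stacks obey a global Hölder error bound, with a small absolute exponent and a remainder that vanishes as the stack grows. For known unpolarized or linearly polarized light and a finite-dimensional space of smooth pupils, three sufficiently defocused images give exact recovery and a Lipschitz bound. In that setting alternating projection, run with enough incoherent modes and a fixed background term, recovers the pupil from almost every initial point.

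## 1 Introduction

*Phase retrieval* in microscopy asks for the field in the pupil of an objective, given images of a point source at several defocus values [3]. At high NA these images follow the vectorial point-spread-function (PSF) [2], a sum of six squared moduli. Thao, Soloviev, Luke and Verhaegen [1] formulated this as a nonconvex feasibility problem and computed its projectors. They proved local linear convergence of alternating projection under a metric subregularity assumption that they could not verify. Two basic questions remain. Does a small misfit force a small error in the pupil? Can a projection method find the pupil without a good initial guess?

For random measurements, such questions are answered by convex lifting [4, 5] and its low-rank factorizations [6, 7, 8]. Lifting has also been applied numerically to defocused images [9], but there it looks unpromising. The lifted unknown is a matrix-valued function of four variables, while the intensity is a scalar function of three. Nugent's proposal [10] that the intensity determines the coherence function was refuted by Gori, Santarsiero and Guattari [11]; see [12] for a related counterexample. Positive results concern one transverse dimension [12, 13], or scalar fields with a prescribed coherence model, as in transport of intensity [14, 15] and the generalized Schell model [16].

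In this paper we show that positivity makes up for the missing dimension. We assume that the true pupil is smooth, zero-free and uniformly polarized, and prove the following.

1. For unpolarized or linearly polarized light, the through-focus intensity determines the pupil among all partially coherent fields of that polarization. For radial nonincreasing amplitudes, the competitor may also have arbitrary, spatially varying polarization, and we identify the single remaining ambiguity. Both statements come with a global error bound that assumes no regularity or rank bound for the competitor (Theorem 4.4).
2. For known unpolarized or linearly polarized light and a finite-dimensional space of smooth pupils, three sufficiently defocused images make the lifting exact and Lipschitz stable (Theorem 4.5).
3. Alternating projection with several modes and a fixed background converges from almost every initial point. Its limit is exact in the setting of item 2 when there is no noise and there are enough modes. In the setting of item 1, it obeys an error bound whose constant does not depend on the discretization (Theorem 6.2).

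To our knowledge, there is no earlier uniqueness theorem for defocus data against fields of arbitrary coherence and polarization. Nor do we know an earlier global recovery guarantee for a projection method in the model of [1].

The proof is variational. The images determine the pupil intensity, the divergence of the pupil current, and a Dirichlet energy on the sphere of directions. We show that the true field minimizes the third quantity when the first two are fixed. This follows the pattern of the Hohenberg–Kohn argument [18]. The first two quantities are those of curvature sensing [17], and we reach the third through the nonlocal energies of Bourgain, Brezis and Mironescu [19]. The obstacle specific to high NA is the Berry connection of the focused field [20], which makes the energy magnetic. A Hardy inequality controls it up to the full hemisphere.

Sections 1.1 and 1.2 fix the notation and the imaging model, and section 2 states the convex feasibility models. Section 3 extracts the three quantities from the images. Section 4 proves uniqueness and the error bounds. The algorithm is described in section 5 and analyzed in section 6.

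### 1.1 Mathematical notation

The wave number is 1 and $a\in(0,1)$ is the NA. We put
$$D=\{k\in\mathbb R^2:|k|<a\},\quad \kappa=\sqrt{1-|k|^2},\quad \kappa_0=\sqrt{1-a^2},\quad \omega=(k,\kappa),\quad p=k/\kappa=-\partial\kappa .$$
Here $\partial$ is the flat gradient. Through $\omega$ we identify $D$ with a cap of the unit sphere, with area element $d\sigma$, gradient $\nabla$ and spherical angles $(\vartheta,\varphi)$. Then
$$d\sigma=\frac{dk}{\kappa},\qquad \nabla v\cdot\nabla w=\partial v^{T}(\mathrm{Id}-kk^T)\,\partial w,\qquad (\partial p)^{-1}=\kappa(\mathrm{Id}-kk^T).\tag{1}$$

*Smooth* means $C^\infty(\overline D)$. Since $p$ is a diffeomorphism, every smooth $v$ equals $\phi\circ p$ for some $\phi\in C_c^\infty(\mathbb R^2)$, with
$$v=\int\hat\phi(\xi)e^{-i\xi\cdot p}\,d\xi,\qquad \int(1+|\xi|)^2|\hat\phi|\,d\xi\le C\|v\|_{C^4}.\tag{2}$$
On the collar $D_t=\{k\in D:|k|\ge a-t\}$, the trace inequality gives
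$$\|F\|_{L^2(D_t)}\le Ct^{1/2}\|F\|_{H^1(D)}.\tag{3}$$

Inner products are linear in the first argument. We write $\|\cdot\|$ for the $L^2$ norm, and $\|\cdot\|_1$ for the $L^1$ norm of a function or the trace norm of an operator. Unless stated otherwise, constants $C$ depend only on $a$ and on the pupil $f$ and spacing $\tau$ introduced below.

### 1.2 Vectorial point-spread-functions

The six polarization functions of [1] form the $3\times2$ matrix
$$E(k)=\begin{pmatrix}\mathrm{Id}-kk^T/(1+\kappa)\\ -k^T\end{pmatrix}.\tag{4}$$
Its columns $e_1,e_2$ are an orthonormal basis of $\omega^\perp$.

A *field* is a function $g\in L^2(D;\mathbb C^2\otimes\ell^2)$, that is, a sequence of mutually incoherent Jones vector fields $g_n$. Its image at defocus $z$ is
$$I_g(x,z)=\sum_n\Big|\frac1{2\pi}\int_D E(k)g_n(k)\,e^{i(k\cdot x+\kappa z)}\,dk\Big|^2 .\tag{5}$$
This depends linearly on the *coherence operator* $\Gamma_g=\sum_n g_ng_n^*$, so we also write $I_\Gamma$. Every positive trace-class operator on $L^2(D;\mathbb C^2)$ is a coherence operator. We have
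$$\|I_g(\cdot,z)\|_1=\|g\|^2,\qquad \|I_g(\cdot,z)-I_{g'}(\cdot,z)\|_1\le\|\Gamma_g-\Gamma_{g'}\|_1\le(\|g\|+\|g'\|)\|g-g'\|.\tag{6}$$

A *polarization matrix* is a positive semidefinite $2\times 2$ matrix $\Pi$ of trace one. A pupil function $f$ with uniform polarization $\Pi$ has coherence operator $ff^*\otimes\Pi$. The choice $\Pi=\mathrm{Id}/2$ gives the vectorial PSF of [1], up to normalization. The real matrices $\Pi$ describe unpolarized light, linearly polarized light and their mixtures. Circular polarization is measured by
$$\Sigma=\begin{pmatrix}0&i\\-i&0\end{pmatrix}.$$

## 2 Problem formulation

### 2.1 High-NA phase retrieval

Throughout, the true pupil is $f=\mathcal A e^{i\Phi}$ with $\|f\|=1$. The functions $\mathcal A$ and $\Phi$ are real and smooth, and $\mathcal A>0$ on $\overline D$. Neither is known, and the aberration $\Phi$ may be arbitrarily large. The true field is $g_0=fc$, where $c$ is a $2\times2$ matrix with $cc^*=\Pi$. We write $\Gamma_0=ff^*\otimes\Pi$ and $I_0=I_{\Gamma_0}$.

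Fix a spacing $0<\tau<\pi/(1-\kappa_0)$, which is the axial Nyquist condition. The misfit on a stack of $2m+1$ images is
$$\delta_m(\Gamma)=\max_{|d|\le m}\|I_\Gamma(\cdot,d\tau)-I_0(\cdot,d\tau)\|_1 .$$

### 2.2 Feasibility models

We look for an operator in a convex cone $\mathcal C$ that satisfies the affine constraints given by the images. There are two models.

**(K) Known polarization.** The matrix $\Pi$ is real, and $\mathcal C=\{\gamma\otimes\Pi:\gamma\succeq0\text{ of trace class on }L^2(D)\}$. There is no further condition on $\mathcal A$.

**(U) Unknown polarization.** The matrix $\Pi$ is arbitrary, and $\mathcal C$ consists of all coherence operators. We assume that $\mathcal A$ is radial, and that either $\kappa\mathcal A$ is nonincreasing in $|k|$ or $a<\sqrt3/2$.

In both models, $\mathcal C$ is the set of operators $\Gamma_g$ for fields $g$ with values in a closed subspace $\mathcal W$. In (K) we take $\mathcal W=\{c\otimes\nu:\nu\in\ell^2\}$, and in (U) the whole space.

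We call the problem *symmetric* if we are in model (U) and $\Phi$ is the sum of a radial and a linear function. Define
$$\mathcal S=\begin{cases}\{ff^*\otimes\Pi':\ \Pi'\text{ a polarization matrix},\ \Re\Pi'=\Re\Pi\}&\text{in the symmetric case},\\ \{\Gamma_0\}&\text{otherwise},\end{cases}$$
where the real part is taken entrywise.

**Remark 2.1** (scope). Model (U) covers uniform and Gaussian illumination at every NA, with or without the aplanatic factor $\kappa^{-1/2}$. In particular it covers the amplitude and the NA of $0.95$ used in the simulations of [1].

**Remark 2.2** (zeros). The zero-free assumption cannot be dropped. For unpolarized light, the images of the two vortices $k_1\pm ik_2$ are rotation invariant and are mirror images of each other. Hence they coincide in every plane, as in [11].

## 3 Calculation of observables

For a field $g$, put $F=Eg$ and $G=\kappa F$. For smooth $g$, put $j=\Im\langle\partial F,F\rangle$. For real smooth $v$ and $\chi$, define
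$$\mathcal M_v(g)=\int v|g|^2dk,\qquad \mathcal J_\chi(g)=\int\nabla\chi\cdot\Im\langle\nabla G,G\rangle\,d\sigma,\qquad \mathcal E(g)=\int|\nabla G|^2d\sigma,$$
$$\mu_g(\xi)=\int|g|^2e^{-i\xi\cdot p}dk,\qquad \iota_g(\xi)=\int\xi\cdot j\;e^{-i\xi\cdot p}dk .$$
By (1), if $v=\chi=\phi\circ p$, then
$$\mathcal M_v(g)=\int\hat\phi\,\mu_g\,d\xi,\qquad \mathcal J_\chi(g)=\int(\partial\phi)(p)\cdot j\,dk=-i\int\hat\phi\,\iota_g\,d\xi.\tag{7}$$

With $F$ extended by zero, the Fourier transform of an image is
$$\widehat I_g(q,z)=\int\langle F(k+q),F(k)\rangle\, e^{iz(\kappa(k+q)-\kappa(k))}dk.\tag{8}$$
We examine it at large defocus through
$$t_g(\xi,\epsilon):=\widehat I_g(\epsilon\xi,1/\epsilon)=\int_{L}\langle F(k+q/2),F(k-q/2)\rangle\, e^{i\theta_\epsilon}dk.\tag{9}$$
Here $q=\epsilon\xi$, $L=\{k:k\pm q/2\in D\}$, and $\theta_\epsilon=(\kappa(k+q/2)-\kappa(k-q/2))/\epsilon$. The phase $\theta_\epsilon$ is even in $\epsilon$.

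**Lemma 3.1** (large defocus). *Let $0<\epsilon\le1$ and $q=\epsilon\xi$.*

*(i) Every field satisfies*
$$|t_g(\xi,\epsilon)-\mu_g(\xi)|\le\|g\|\,\|F(\cdot+q)-F\|+C\epsilon|\xi|^2\|g\|^2 .$$

*(ii) Every smooth field satisfies*
$$\Big|\frac{t_g(\xi,\epsilon)-t_g(\xi,-\epsilon)}{2i\epsilon}-\iota_g(\xi)\Big|\le C\epsilon^{1/2}(1+|\xi|)^3\|g\|_{H^1}^2 .$$

**Proof.** (i) The phase in (8) is $-\xi\cdot p(k)+O(\epsilon|\xi|^2)$. Replace it by its leading term, and then replace $F(k+q)$ by $F(k)$.

(ii) By (9), the difference quotient equals
$$\epsilon^{-1}\int_L\Im\langle F(k+q/2),F(k-q/2)\rangle\, e^{i\theta_\epsilon}dk .$$
The imaginary part in the integrand equals $\int_{-1/2}^{1/2}q\cdot j(k+sq)\,ds$, up to an error of $L^1(L)$ norm at most $|q|^2\|\partial F\|^2$. This follows from two applications of the fundamental theorem of calculus.

For each $s$, replace $\theta_\epsilon$ by $-\xi\cdot p(k+sq)$, which changes it by $O(\epsilon|\xi|^2)$. Then translate the variable by $sq$. The set $D\setminus(L+sq)$ lies in $D_{|q|}$, and $\int_{D_{|q|}}|j|\le C|q|^{1/2}\|g\|_{H^1}^2$ by (3). The three errors add up to the stated bound. □

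To reach $\mathcal E$, fix a radial nonincreasing function $\zeta\in C_c^\infty(\mathbb R^3)$, supported in the unit ball, with $\int_{\mathbb R^2}\zeta(y,0)y_1^2\,dy=1$. Put
$$\mathcal E_h(G)=h^{-4}\iint\zeta\Big(\frac{\omega-\omega'}h\Big)|G(\omega)-G(\omega')|^2d\sigma\,d\sigma'.$$
Its square root is a seminorm. For smooth $g$, Taylor expansion outside $D_h$ and the Lipschitz bound on $D_h$ give
$$|\mathcal E_h(G)-\mathcal E(g)|\le Ch\|g\|_{C^2}^2.\tag{10}$$

The next result replaces an arbitrary competitor by a smooth one that has almost the true observables.

**Proposition 3.2** (smooth replacement). *Let $g$ take values in $\mathcal W$. Suppose that $s=\delta_m(\Gamma_g)+1/m$ is sufficiently small, and put $\eta=s^{1/86}$. Then there is a smooth field $\tilde g$ with values in $\mathcal W$ such that*
$$\|\tilde g-g\|\le C\eta^{1/2},\qquad \mathcal E(\tilde g)\le\mathcal E(g_0)+C\eta,\qquad|\mathcal J_\Phi(\tilde g)-\mathcal J_\Phi(g_0)|\le C\eta^{1/6}.$$
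*Moreover, for every smooth function $v$ and smooth vector field $\mathbf v$,*
$$\Big|\int(v+\mathbf v\cdot\partial)\big(|\tilde g|^2-|g_0|^2\big)dk\Big|\le C_{v,\mathbf v}\,\eta^{1/6}.\tag{11}$$

**Proof.** *Step 1: the pupil intensity.* By (6), $\|g\|^2\le1+s$. Comparing the in-focus images of $g$ and $g_0$ gives
$$\|F(\cdot+q)-F\|^2=2\Re\big(\widehat I_g(0,0)-\widehat I_g(q,0)\big)\le C(|q|+s).\tag{12}$$
The same bound holds for $g=E^TF$ when $|q|\le2$.

Apply Lemma 3.1(i) to $g$ and $g_0$ with $\epsilon=1/(m\tau)\le Cs$. This gives $|\mu_g-\mu_{g_0}|\le Cs^{1/2}(1+|\xi|)^2$. By (2) and (7),
$$|\mathcal M_v(g)-\mathcal M_v(g_0)|\le Cs^{1/2}\|v\|_{C^4}.\tag{13}$$

*Step 2: the nonlocal energy.* Put $h=\eta^7$. Expanding the square gives
$$\mathcal E_h(G)=2\mathcal M_{v_h}(g)-2h^{-4}\iint\zeta\Big(\frac{\omega-\omega'}h\Big)\langle F(k),F(k')\rangle\,dk\,dk',$$
where $v_h=\kappa h^{-4}\int\zeta((\omega-\omega')/h)\,d\sigma'$. This function satisfies $\|v_h\|_{C^4}\le Ch^{-6}$.

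We have $|\kappa-\kappa'|<\pi/\tau$. On that interval, expand $\zeta(q/h,q_3/h)=\sum_d c_d(q)e^{id\tau q_3}$. The coefficients vanish for $|q|>h$ and satisfy $|c_d|\le Ch(1+h|d|)^{-2}$. By (8), the double integral equals
$$\sum_d\int c_d(q)\,\widehat I_g(q,d\tau)\,dq .$$
We have $|\widehat I_g-\widehat I_{g_0}|\le s$ on the planes with $|d|\le m$, and $|\widehat I_g-\widehat I_{g_0}|\le3$ on the others. So the double integrals for $g$ and $g_0$ differ by at most $C(h^2s+h/m)$. With (10) for $g_0$ and (13), we obtain
$$\mathcal E_h(G)\le\mathcal E(g_0)+C\big(h+h^{-6}s^{1/2}+h^{-3}s\big)\le\mathcal E(g_0)+C\eta.\tag{14}$$

*Step 3: smoothing.* Fix a probability density $\varrho\in C_c^\infty(D)$. For $y\in D$, the map $\Lambda_yk=(1-\eta)k+\eta y$ sends $D$ into itself. Define
$$\tilde g=\int\varrho(y)\,g\circ\Lambda_y\,dy .$$
This field takes values in $\mathcal W$, and $\|\tilde g\|_{C^2}\le C\eta^{-3}$ by the Cauchy–Schwarz inequality. With $g$ extended by zero,
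$$|\tilde g(k)-g(k)|\le C\int_{|y|\le2}|g(k+\eta y)-g(k)|\,dy .$$
So (12) gives $\|\tilde g-g\|\le C\eta^{1/2}$.

The map $\Lambda_y$ stretches chordal distances on the cap by at most a factor $1+C_1\eta$, and its spherical Jacobian is $1+O(\eta)$. Put $h'=h/(1+C_1\eta)$. Since $\zeta$ is nonincreasing, a change of variables gives
$$\mathcal E_{h'}(G\circ\Lambda_y)\le(1+C\eta)\,\mathcal E_h(G).$$
Next, $\kappa E\,(g\circ\Lambda_y)=(\mathrm{Id}+R_y)(G\circ\Lambda_y)$, where
$$R_y=\big(\kappa E-(\kappa E)\circ\Lambda_y\big)\big((E^T/\kappa)\circ\Lambda_y\big),\qquad\|R_y\|_{C^1}\le C\eta .$$
Apply the product rule to differences and then average over $y$. This yields
$$\mathcal E_{h'}(\kappa E\tilde g)^{1/2}\le(1+C\eta)\,\mathcal E_h(G)^{1/2}+C\eta .$$
By (10) and (14), and since $h\eta^{-6}=\eta$, we conclude that $\mathcal E(\tilde g)\le\mathcal E(g_0)+C\eta$. In particular $\|\tilde g\|_{H^1}\le C$.

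*Step 4: the current.* By (6), $\delta_m(\Gamma_{\tilde g})\le C\eta^{1/2}$. Take $d=\lceil\eta^{-1/3}\rceil\le m$, and apply Lemma 3.1(ii) to $\tilde g$ and $g_0$ with $\epsilon=1/(d\tau)$. By (7),
$$|\mathcal J_\Phi(\tilde g)-\mathcal J_\Phi(g_0)|\le C(\eta^{1/2}/\epsilon+\epsilon^{1/2})\le C\eta^{1/6}.$$

*Step 5: proof of (11).* By (13) and Step 3,
$$|\mathcal M_w(\tilde g)-\mathcal M_w(g_0)|\le C\big(\eta^{1/2}\|w\|_\infty+s^{1/2}\|w\|_{C^4}\big)$$
for every smooth $w$. This settles the term with $v$.

For the term with $\mathbf v$, put $t=\eta^{1/3}$. Take a cutoff $\chi_t\in C_c^\infty(D)$ equal to 1 outside $D_t$, with derivatives of order $l$ bounded by $Ct^{-l}$. By (3), the part with $(1-\chi_t)\mathbf v$ is $O(t^{1/2})$. In the other part, integrate by parts and take $w=\operatorname{div}(\chi_t\mathbf v)$. The result is $O(\eta^{1/2}t^{-1}+s^{1/2}t^{-5})$. Both bounds are $O(\eta^{1/6})$. □

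## 4 Geometry of high-NA phase retrieval

### 4.1 The true field as a ground state

Put $u=\kappa\mathcal A$, and let $\boldsymbol\alpha=(1-\kappa)\nabla\varphi$, which is a smooth vector field on the cap. For a smooth field $g$, put $N=g/f$ and
$$\mathcal Q(g)=\int u^2\big(|\nabla N|^2-2\boldsymbol\alpha\cdot\Im\langle\nabla N,\Sigma N\rangle\big)\,d\sigma .$$
Clearly $\mathcal Q(g_0)=0$. We first show that $\mathcal Q$ is a combination of the observables of section 3.

**Lemma 4.1** (energy identity). *Every smooth field satisfies*
$$\mathcal Q(g)=\mathcal E(g)-2\mathcal J_\Phi(g)+\int\Big[\big(|\nabla\Phi|^2-|\boldsymbol\alpha|^2-1\big)|G|^2-\nabla u\cdot\nabla\frac{|G|^2}u\Big]d\sigma.\tag{15}$$

**Proof.** In the spherical frame,
$$e_1=\cos\varphi\,e_\vartheta-\sin\varphi\,e_\varphi,\qquad e_2=\sin\varphi\,e_\vartheta+\cos\varphi\,e_\varphi .$$
Since $e_\varphi\cdot\nabla e_\vartheta=\kappa\nabla\varphi$, we get $e_2\cdot\nabla e_1=-\boldsymbol\alpha$, that is, $E^T\nabla E=-i\boldsymbol\alpha\Sigma$.

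The derivative of $Ew$ in a tangent direction $X$ has normal component $-X\cdot Ew$. Therefore
$$|\nabla(Ew)|^2=|\nabla w-i\boldsymbol\alpha\Sigma w|^2+|w|^2 .$$
Take $w=uN$, so that $Ew=e^{-i\Phi}G$. The left-hand side is
$$|\nabla G|^2-2\nabla\Phi\cdot\Im\langle\nabla G,G\rangle+|\nabla\Phi|^2|G|^2 .$$
The right-hand side is
$$u^2|\nabla N|^2+\nabla u\cdot\nabla(u|N|^2)-2u^2\boldsymbol\alpha\cdot\Im\langle\nabla N,\Sigma N\rangle+(|\boldsymbol\alpha|^2+1)|G|^2 .$$
Integration gives (15). □

**Proposition 4.2** (coercivity). *In both models there is $\theta>0$ such that every smooth field with values in $\mathcal W$ satisfies*
$$\mathcal Q(g)\ge\theta\int u^2|\nabla N|^2d\sigma .$$
*In (K), equality holds with $\theta=1$. In (U), one can take $\theta=\kappa_0/(1+\kappa_0)$ if $u$ is nonincreasing, and $\theta=2\kappa_0-1$ if $a<\sqrt3/2$.*

**Proof.** In (K) we have $N=c\otimes\nu$, so $\langle\nabla N,\Sigma N\rangle=\operatorname{tr}(\Sigma\Pi)\langle\nabla\nu,\nu\rangle$. This vanishes because $\Pi$ is real.

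In (U), use the conformal coordinates $y=\log\tan(\vartheta/2)\in(-\infty,y_0)$ and $\varphi$. Then $\kappa_y=\kappa^2-1$. Since $u$ is radial, both sides of the inequality split over the eigenspaces of $\Sigma$ and the angular Fourier modes.

For a mode $N=n(y)e^{il\varphi}$ with $\Sigma n=\pm n$, we must prove
$$\int u^2\Big(|n_y|^2+\big(l^2\mp2l(1-\kappa)\big)|n|^2\Big)dy\ \ge\ \theta\int u^2\big(|n_y|^2+l^2|n|^2\big)dy.\tag{16}$$
This is clear for $l=0$. For $|l|\ge2$ it follows from $l^2-2|l|(1-\kappa)\ge\kappa l^2$ and $\theta\le\kappa_0$. For $|l|=1$ the coefficient of $|n|^2$ is at least $2\kappa-1$, which settles the case $a<\sqrt3/2$.

It remains to treat $|l|=1$ and nonincreasing $u$. Here $n$ decays exponentially as $y\to-\infty$. Integration by parts gives
$$0\le\int u^2|n_y-\kappa n|^2dy=\int u^2\big(|n_y|^2+(2\kappa^2-1)|n|^2\big)dy+\int(u^2)_y\,\kappa|n|^2dy-\big(u^2\kappa|n|^2\big)(y_0).$$
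The last two terms are nonpositive. Hence we have the Hardy inequality
$$\int u^2\big(|n_y|^2+(2\kappa^2-1)|n|^2\big)dy\ge0 .$$
Finally, $(1-\theta)(1+\kappa)\ge1$ implies $2\kappa-1\ge\theta+(1-\theta)(2\kappa^2-1)$. This proves (16). □

### 4.2 Identification of the polarization

By Proposition 4.2, the fields of zero energy are the pupil $f$ with some uniform polarization. We now decide which polarizations have the same images.

**Lemma 4.3** (invisible polarizations). *In model (U), let $\Xi\neq0$ be a traceless Hermitian $2\times2$ matrix. Then $I_{ff^*\otimes\Xi}$ vanishes on all planes $z\in\tau\mathbb Z$ if and only if the problem is symmetric and $\Xi\in\mathbb R\Sigma$. In that case it vanishes on $\mathbb R^3$.*

**Proof.** Put $w=\kappa f$ and $K_\Xi(k,k')=\operatorname{tr}\big(E(k)\,\Xi\,E(k')^T\big)$. By (4), $K_\Sigma$ is invariant under simultaneous rotations of $k,k'$ and changes sign under simultaneous reflections. So for radial $f$, the intensity $I_{ff^*\otimes\Sigma}$ is both rotation invariant and odd under reflection, and it vanishes. A linear term in $\Phi$ only shifts the images. This proves sufficiency.

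For necessity we use the three-dimensional transfer function [21]. Up to a constant, the intensity is the Fourier transform of the image of the measure $K_\Xi\,w(k)\overline{w(k')}\,d\sigma\,d\sigma'$ under the map $q=\omega-\omega'\in\mathbb R^3$. This image is supported in $|q_3|\le1-\kappa_0<\pi/\tau$. Hence it vanishes if the intensity vanishes on the planes $z\in\tau\mathbb Z$.

The pairs with a given difference $q$ are $\omega=v+q/2$, $\omega'=v-q/2$, where $v$ runs over a circle orthogonal to $q$. If $\psi$ is the angle on this circle, then $d\sigma\,d\sigma'=|q|^{-1}dq\,d\psi$.

Take a unit vector $\mathbf n\in\mathbb R^2$, numbers $|r|<r'<a$, and $q=\omega(r\mathbf n)-\omega(r'\mathbf n)$. This pair corresponds to the highest point of the circle, which we label $\psi=0$. Both points stay in the cap exactly on an arc $|\psi|<\psi_0$, and $\psi_0\to0$ as $r'\to a$. The arc integral is continuous in $q$, so
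$$\int_{-\psi_0}^{\psi_0}K_\Xi\;w(k)\overline{w(k')}\,d\psi=0.\tag{17}$$

Divide by $\psi_0$ and let $r'\to a$. This gives $K_\Xi(r\mathbf n,a\mathbf n)=0$. For such collinear points,
$$E(k')^TE(k)=\mathrm{Id}-(1-\omega\cdot\omega')\,\mathbf n\mathbf n^T .$$
Hence $\mathbf n^T\Xi\,\mathbf n=0$ for all $\mathbf n$, so $\Xi$ is a nonzero real multiple of $\Sigma$.

Now $K_\Sigma=i(e_1\cdot e_2'-e_2\cdot e_1')$ is odd in $\psi$. Rotate so that $\mathbf n=(1,0)$. Along the arc, $k=(r,y)+O(\psi^2)$ and $k'=(r',y)+O(\psi^2)$, with $y=|v|\sin\psi$. From (4),
$$K_\Sigma=iy\,(\kappa+\kappa')\Big(\frac r{1+\kappa}-\frac{r'}{1+\kappa'}\Big)+O(\psi^3).$$
The coefficient of $y$ stays away from zero as $r'\to a$. Dividing (17) by $\psi_0^3$ and passing to the limit therefore gives
$$\partial_y\big(w(r,y)\overline{w(a,y)}\big)\big|_{y=0}=0 .$$
Divide by $w(r,0)\overline{w(a,0)}$ and take the imaginary part. We find that $\partial_2\Phi(r,0)$ does not depend on $r$. Thus $\mathbf n^\perp\cdot\partial\Phi(r\mathbf n)=\mathbf n^\perp\cdot\partial\Phi(0)$ for all $\mathbf n$ and $r$. This says that $\Phi-k\cdot\partial\Phi(0)$ is radial. □

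### 4.3 Uniqueness and error bounds

**Theorem 4.4** (exactness and global error bound). *Let $f$ be smooth and zero-free on $\overline D$, and consider model (K) or (U).*

*(i) An operator $\Gamma\in\mathcal C$ has the intensity $I_0$ on all planes $z\in\tau\mathbb Z$ if and only if $\Gamma\in\mathcal S$. The same is true with these planes replaced by any nonempty open subset of $\mathbb R^3$.*

*(ii) There is an absolute constant $\beta>0$ such that, for all $\Gamma\in\mathcal C$ and all $m\ge1$,*
$$\min_{\Gamma'\in\mathcal S}\|\Gamma-\Gamma'\|_1\le C\max\{s,s^\beta\},\qquad s=\delta_m(\Gamma)+\frac1m .$$

**Proof.** We start with (ii). Since $\|\Gamma-\Gamma_0\|_1\le2+s$, we may assume that $s$ is small. Write $\Gamma=\Gamma_g$ with $g$ taking values in $\mathcal W$, and let $\tilde g$ be given by Proposition 3.2.

The integral in (15) has the form $\int(v+\mathbf v\cdot\partial)|g|^2dk$, with smooth $v,\mathbf v$ depending only on $f$. Therefore
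$$\mathcal Q(\tilde g)=\mathcal Q(\tilde g)-\mathcal Q(g_0)\le C\eta^{1/6}.$$
Let $c'\in\mathcal W$ be the mean of $\tilde g/f$. Proposition 4.2 and the Poincaré inequality give $\|\tilde g-fc'\|\le C\eta^{1/12}$. The same bound then holds for $g$.

Since $\big|\|g\|^2-1\big|\le s$, we can normalize $c'$ to unit length without changing the order of the bound. By (6), the polarization matrix $\Pi'=c'c'^*$ satisfies
$$\|\Gamma-ff^*\otimes\Pi'\|_1\le C\eta^{1/12}.$$
In (K) we have $\Pi'=\Pi$, and (ii) follows.

In (U), consider the traceless Hermitian matrices $\Xi$ for which $I_{ff^*\otimes\Xi}$ vanishes on the planes with $|d|\le m$. These subspaces decrease with $m$, so they are constant from some $m_0$ on. By Lemma 4.3, the limiting subspace $\mathcal K$ is $\mathbb R\Sigma$ in the symmetric case and $\{0\}$ otherwise. For small $s$ we have $m\ge m_0$. Equivalence of norms in finite dimension then gives
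$$\operatorname{dist}(\Pi'-\Pi,\mathcal K)\le C\,\delta_{m_0}(ff^*\otimes\Pi')\le C\eta^{1/12}.$$
This proves (ii) when $\mathcal K=\{0\}$.

In the symmetric case, recall that the polarization matrices form a Euclidean ball. A point of a ball within distance $t$ of a line that meets the ball is within $Ct^{1/2}$ of the corresponding chord. So the distance to $\mathcal S$ is at most $C\eta^{1/24}$. In all cases (ii) holds with $\beta=1/(24\cdot86)$.

For (i), let $m\to\infty$ in (ii). The converse is Lemma 4.3. The last assertion holds because intensities are real-analytic on $\mathbb R^3$. □

In a modal space, such as the complex Zernike polynomials up to a given degree, three images are enough.

**Theorem 4.5** (three images). *Consider model (K). Let $V$ be a finite-dimensional complex space of smooth functions that contains the zero-free pupil $f$. There is $Z_0$ with the following property. For every $Z\ge Z_0$ there is a constant $C=C(V,f,\Pi,Z)$ such that all operators $\gamma\succeq0$ on $V$ satisfy*
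$$\|\gamma-ff^*\|_1\le C\max_{d=1,2,3}\|I_{\gamma\otimes\Pi}(\cdot,dZ)-I_0(\cdot,dZ)\|_1 .$$

**Proof.** Every quadratic function of the field $\nu c$, $\nu\in V$, extends linearly to Hermitian operators $\Delta$ on $V$. In this way $\Delta$ has the quantities $t_\Delta$, $\mathcal E(\Delta)$, $\mathcal J_\chi(\Delta)$ and $\mathcal Q(\Delta)$. It also has a density $\rho$, a current $j$ and a tensor $S$, which extend $|F|^2$, $\Im\langle\partial F,F\rangle$ and $\Re\langle\partial_lF,\partial_{l'}F\rangle$.

Let $\mathcal T$ be the closed cone of those $\Delta$ that are positive semidefinite on $V\cap f^\perp$. It contains every $\gamma-ff^*$. By compactness, it suffices to show that for large $Z$ no element of $\mathcal T$ of norm one has three vanishing images.

Suppose otherwise. Then there are such elements $\Delta_n$ for a sequence $Z_n\to\infty$. After passing to a subsequence, they converge to some $\Delta\in\mathcal T$ of norm one.

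Fix $\xi$. The lens $L$ in (9) is the union of two translated circular segments, whose chords cross the circle transversally. So $t_\Delta(\xi,\epsilon)$ is smooth in $\epsilon$ on an interval $[0,\epsilon_0]$, and it is linear in $\Delta$. For smooth $H$ we also have
$$\int_LH\,dk=\int_DH\,dk-\frac\epsilon2\int_{\partial D}|\xi\cdot\mathbf n|\,H+O(\epsilon^2),$$
where $\mathbf n$ is the outer normal.

The function $t_{\Delta_n}(\xi,\cdot)$ vanishes at the three points $1/(dZ_n)$. Apply Rolle's theorem to its real and imaginary parts and let $n\to\infty$. It follows that $t_\Delta(\xi,\cdot)$ and its first two derivatives vanish at $\epsilon=0$.

At order zero this gives $\mu_\Delta=0$, so $\rho=0$. Taylor's formula gives
$$\langle F(k+q/2),F(k-q/2)\rangle=|F|^2+iq\cdot j+\tfrac18(q\cdot\partial)^2|F|^2-\tfrac12q^TSq+O(|q|^3),$$
and $\theta_\epsilon=-\xi\cdot p+O(\epsilon^2)$. So the first and second orders read
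$$\iota_\Delta(\xi)=0,\qquad\int_D\xi^TS\xi\;e^{-i\xi\cdot p}dk+i\int_{\partial D}|\xi\cdot\mathbf n|\,(\xi\cdot j)\,e^{-i\xi\cdot p}=0.\tag{18}$$
By (7), the first identity gives $\mathcal J_\chi(\Delta)=0$ for all smooth $\chi$. Integrating by parts, we get in particular $j\cdot\mathbf n=0$ on $\partial D$.

Choose a radial $\phi\in C_c^\infty(\mathbb R^2)$ equal to $\sqrt{1+|p|^2}$ near $p(\overline D)$, and integrate the second identity against $\hat\phi(\xi)$. On $\partial D$, the vector $p$ is parallel to $\mathbf n$ and $j$ is orthogonal to $\mathbf n$. So the boundary integrand is odd under reflection of $\xi$ in the line $\mathbb R\mathbf n$, and it drops out.

The gradient of $\phi$ at $p(k)$ is $k$. By (1), its Hessian is $\kappa(\mathrm{Id}-kk^T)$. Thus the linear extension of $\int\kappa^2|\nabla F|^2d\sigma$ vanishes at $\Delta$. Since
$$|\nabla G|^2=\kappa^2|\nabla F|^2+\nabla\kappa\cdot\nabla(\kappa|F|^2)$$
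and $\rho=0$, we obtain $\mathcal E(\Delta)=0$. By (15), $\mathcal Q(\Delta)=0$.

Write $\Delta=\nu f^*+f\nu^*+\Theta$, with $\nu\in V$ and $\Theta\succeq0$ acting on $V\cap f^\perp$. By Proposition 4.2, $\mathcal Q$ is a nonnegative form with null space $\mathbb Cf$. Hence $\Theta=0$.

Now $\rho=2\Re(\nu\bar f)=0$, so $\nu=i\chi f$ with $\chi$ real and smooth. The kernel of $\Delta$ is $i(\chi(k)-\chi(k'))f(k)\overline{f(k')}$, and so $j=|f|^2\partial\chi$. Therefore
$$0=\mathcal J_\chi(\Delta)=\int u^2|\nabla\chi|^2d\sigma .$$
So $\chi$ is constant and $\Delta=0$, a contradiction. □

## 5 Projection algorithms

The projectors of [1] act on the lifted problem once the number of components is increased. Iterations with several incoherent modes are used in coherence retrieval [22, 23], and they are an instance of Burer–Monteiro factorization [24].

Let $\mathcal Z$ be a finite set of planes. Give $\Omega=\mathbb R^2\times\mathcal Z$ the average over $\mathcal Z$ of Lebesgue measure, and let $0\le r\in L^1(\Omega)$ be the measured images. Let $V\subset L^2(D)$ be any nonzero finite-dimensional subspace.

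In (K), put $\mathcal V=V$, and let $U\nu$ be the six-component focal field of $\nu c$ in (5). In (U), put $\mathcal V=V\otimes\mathbb C^2$, and let $U\nu$ be the three-component focal field of $\nu$. In both cases $U$ is an isometry into $L^2(\Omega)$.

With $n=\dim\mathcal V$ and an orthonormal basis $\nu_1,\dots,\nu_n$ of $\mathcal V$, define the *background*
$$b=\frac1n\sum_{l=1}^n|U\nu_l|^2 .$$
It has integral one. It is positive almost everywhere, because it is real-analytic and nonzero on each plane.

For a number of modes $R\ge1$, consider the affine set and the product of spheres
$$A=\{(UX,\sqrt b\,):X\in\mathcal V^R\},\qquad B=\{Y:|Y|^2=r+b\ \text{a.e.}\}.$$
The projector $P_B$ rescales pointwise, and it is single-valued on $A$. The projector $P_A$ applies $UU^*$ to each mode and resets the last component. Hence $T_{\rm AP}=P_AP_B$ acts on $X$ by
$$X\mapsto M(X)X,\qquad M(X)=U^*w_XU,\qquad w_X=\sqrt{\frac{r+b}{|UX|^2+b}}.\tag{19}$$
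With $R=1$, $b$ replaced by $0$ and unpolarized light, this is the alternating projection method of [1].

For an operator $\gamma\succeq0$ on $\mathcal V$, let $I_\gamma$ be its intensity, and put
$$\ell(\gamma)=\int_\Omega\big(\sqrt{I_\gamma+b}-\sqrt{r+b}\,\big)^2 .$$
The function $\ell$ is convex. Its gradient at $XX^*=\sum_lX_lX_l^*$ is $\mathrm{Id}-M(X)$.

## 6 Convergence analysis

### 6.1 Limits of the iteration

We use two published results.

* Let $L$ be real-analytic, and let $(x_k)$ be a bounded sequence. Suppose that $L(x_k)-L(x_{k+1})\ge c\|\nabla L(x_k)\|\,\|x_{k+1}-x_k\|$ for some $c>0$, and that $x_{k+1}=x_k$ whenever $L(x_{k+1})=L(x_k)$. Then $(x_k)$ converges [25].
* Let $T$ be a $C^1$ self-map of $\mathbb R^d$ whose derivative is everywhere invertible. Then the initial points whose orbits converge to a fixed point at which $DT$ has spectral radius greater than one form a null set [26].

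The second-order argument below is of the type used by McRae [7, 8] for overparametrized phase retrieval.

**Proposition 6.1** (near-optimality). *For almost every initial point in $\mathcal V^R$, the iteration (19) converges. Its limit $X$ satisfies*
$$\ell(XX^*)\le\ell(\gamma)+\frac{\operatorname{tr}\gamma}{2R-1}\qquad\text{for all }\gamma\succeq0 .$$
*If $R\ge n$, the last term can be omitted.*

**Proof.** Put $\Psi(X)=\int\sqrt{r+b}\,\sqrt{|UX|^2+b}$. The quadratic forms $|UX|^2/b$ are bounded uniformly on $\Omega$, and $\sqrt{(r+b)b}$ is integrable. Hence $\Psi$ is real-analytic. Its gradient is the map (19), and
$$D^2\Psi(X)[H,H]=\int w_X\Big(|UH|^2-\frac{(\Re\langle UX,UH\rangle)^2}{|UX|^2+b}\Big)>0\qquad(H\ne0).\tag{20}$$

The function $L(X)=\ell(XX^*)$ equals $\|X\|^2-2\Psi(X)$ up to a constant. Write $X^+=\nabla\Psi(X)$. Then $\nabla L(X)=2(X-X^+)$, and convexity of $\Psi$ gives
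$$L(X)-L(X^+)\ge\|X-X^+\|^2 .$$
Also $\|X^+\|^2\le\int(r+b)$. By the two quoted results, every orbit converges to a fixed point $X$, and $D^2\Psi(X)\preceq\mathrm{Id}$ for almost every initial point.

Write $M=M(X)$. In (20), take $H=(e_1\nu,\dots,e_R\nu)$ with $\nu\in\mathcal V$ and a unit vector $e\in\mathbb C^R$. Average over the $2R$ vectors $e$ of a real orthonormal basis of $\mathbb C^R$. Since $\sum_l|\langle UX_l,U\nu\rangle|^2\le|UX|^2|U\nu|^2$, we get
$$\Big(1-\frac1{2R}\Big)M\preceq\mathrm{Id},\qquad\text{so}\qquad M-\mathrm{Id}\preceq\frac{\mathrm{Id}}{2R-1}.$$

Suppose now that $R\ge n$. If the modes $X_l$ span $\mathcal V$, then $MX=X$ gives $M=\mathrm{Id}$. Otherwise there is a unit vector $e$ with $\sum_l\bar e_lX_l=0$, and (20) with this $e$ gives $M\preceq\mathrm{Id}$.

Finally, convexity of $\ell$ and $MX=X$ yield $\ell(XX^*)\le\ell(\gamma)+\operatorname{tr}((M-\mathrm{Id})\gamma)$. Both claims follow. □

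### 6.2 Convergence statements

Let $\varepsilon=\|\sqrt r-\sqrt{I_0}\|_{L^2(\Omega)}$ be the noise level. The feasibility problem $A\cap B$ need not be consistent.

**Theorem 6.2** (global recovery by alternating projection). *Let $f$ be smooth and zero-free on $\overline D$. For almost every initial point, the iteration (19) converges, and the coherence operator $\Gamma$ of its limit has the following properties.*

*(i) In the setting of Theorem 4.5, let $\mathcal Z=\{Z,2Z,3Z\}$ with $Z\ge Z_0$, and let $R\ge\dim V$. Then*
$$\|\Gamma-\Gamma_0\|_1\le C\varepsilon(1+\varepsilon),\qquad C=C(V,f,\Pi,Z).$$
*In particular, for noiseless data every mode of the limit is a multiple of $f$.*

*(ii) In model (K) or (U), let $\mathcal Z=\{d\tau:|d|\le m\}$, and let $V$ and $R$ be arbitrary. Suppose that $\lambda=2\varepsilon+\operatorname{dist}(f,V)+R^{-1/2}\le1$. Then*
$$\min_{\Gamma'\in\mathcal S}\|\Gamma-\Gamma'\|_1\le C\max\{s,s^\beta\},\qquad s=m\lambda+\frac1m,$$
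*with $C$ independent of $V$, $R$ and $m$.*

**Proof.** Let $f_V$ be the orthogonal projection of $f$ on $V$. Apply Proposition 6.1 with $\gamma=f_Vf_V^*$ in (K), and with $\gamma=f_Vf_V^*\otimes\Pi$ in (U). We have $\operatorname{tr}\gamma\le1$. Since $|\sqrt{x+b}-\sqrt{y+b}|\le|\sqrt x-\sqrt y|$, we also have $\ell(\gamma)^{1/2}\le\varepsilon+\operatorname{dist}(f,V)$. Hence
$$\big\|\sqrt{I_\Gamma+b}-\sqrt{I_0+b}\,\big\|\le\lambda ,$$
where $\lambda$ may be replaced by $2\varepsilon$ in case (i).

As $\int(I_0+b)=2$, the Cauchy–Schwarz inequality gives $\|I_\Gamma-I_0\|_{L^1(\Omega)}\le\lambda(3+\lambda)$. The misfit in a single plane is at most $|\mathcal Z|$ times this number. Now (i) follows from Theorem 4.5, and (ii) from Theorem 4.4. □

**Remark 6.3** (independence of the resolution). By part (ii), a prescribed accuracy is reached with a number of images and a number of modes that are polynomial in its inverse, provided that the noise and $\operatorname{dist}(f,V)$ are polynomially small. These numbers do not grow when $V$ is refined.

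**Remark 6.4** (limitations). The exponent $\beta$ obtained here is very small, and the threshold $Z_0$ comes from a compactness argument. We do not prove exact recovery from finitely many images in infinite dimension, and we give no rate of convergence for (19). Theorem 6.2 does not give global recovery for the one-mode iteration of [1]. We do not know whether radial symmetry of the amplitude is needed in model (U).
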